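\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\emgf}{\varepsilon_{\mathsf{mgf}}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\Bc}{\mathsf{Bias}_{\nabla}}
\newcommand{\aL}{\alpha_{\mathrm{LSI}}}
\newcommand{\aT}{\alpha_{\mathrm{T}}}
\newcommand{\Tt}{\mathrm{T}_2}

\begin{document}

\title{Stability of the Inexact Langevin Dynamics in KL Divergence Characterizes the Log-Sobolev and Talagrand Inequalities}
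\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Inexact Langevin Dynamics (ILD) is the Langevin dynamics run with an estimated score. Its KL divergence to the target stays bounded for all time if the target satisfies the log-Sobolev inequality (LSI) and the score error has a finite Moment Generating Function (MGF). We ask which targets admit such a \emph{stable} bound, and find that the answer depends on whether the estimator is a gradient field. For general estimators, a dimension-free stable bound is equivalent to LSI: over all powers of the target, the worst ratio of asymptotic bias to squared $L^\infty$ error is exactly $1/(2\alpha)$, where $\alpha$ is the optimal LSI constant. For gradient estimators and log-smooth targets, a stable bound under MGF error is equivalent to Talagrand's transport inequality, which is weaker. The two classes already differ in fixed dimension. We construct a log-smooth target that is stable for gradient estimators, although Lipschitz estimators with vanishing MGF error of every order send both ILD and its discretization to infinity almost surely.
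\end{abstract}

\section{Introduction}

Samplers used in generative modeling rely on a learned approximation to the \emph{score function}, the gradient of the log-density of the target. The error of this approximation enters at every step, and many guarantees deteriorate with the running time. Yang and Wibisono~\cite{YW22} gave conditions under which they do not. If the target $\nu$ satisfies LSI with constant $\alpha$ and the estimator has MGF error $\emgf$ of order $1/\alpha$, then the law $\rho_t$ of ILD obeys
\begin{equation}\label{eq:YW}
H_\nu(\rho_t)\le e^{-\alpha t/2}H_\nu(\rho_0)+\frac{2}{\alpha}\,\emgf^2 ,
\end{equation}
where $H_\nu$ is the KL divergence with respect to $\nu$.

LSI plays two roles in~\eqref{eq:YW}. It makes the first term decay, and it is classical that nothing weaker does so. It also keeps the score error from accumulating in the second term. In this paper we ask whether LSI is needed for the second role. If initialization is not an issue, say $\rho_0=\nu$, which targets tolerate an inexact score for all time? And does it help to use a \emph{conservative} estimator, that is, the gradient of a learned energy?

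\subsection{Related work}

Besides~\eqref{eq:YW}, \cite{YW22} proves a stable bound for the discretization, the Inexact Langevin Algorithm (ILA). Earlier, Wang~\cite{Wan17} used LSI and exponential integrability of a drift perturbation to construct and bound the perturbed invariant law. Recent lower bounds concern the assumption on the \emph{error}. Cao et al.~\cite{CCSW26} show that a small $L^p$ error does not suffice for ILD. Gu et al.~\cite{GTYZ26} show that no algorithm can work under moment or sub-Weibull conditions weaker than the MGF assumption. Both obstructions appear for Gaussian targets. We know of no converse for the assumption on the \emph{target}, and of no stable bound under MGF error without LSI.

Whether a score model should be conservative has been examined in~\cite{SH21,CSCL23}. For diffusion models, \cite{HP24,KTV26} identify non-conservative errors that leave the marginal laws unchanged. We study the opposite effect: how much more harm such errors can do in the long run.

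LSI implies Talagrand's inequality $\Tt$~\cite{OV00,BGL01}, and the converse is false~\cite{CG06}. Gozlan~\cite{Goz09} characterized $\Tt$ by dimension-free concentration, and Lacker and Yeung~\cite{LY22} found the analogue for the transport-information inequality. Our first theorem is a statement of this type for LSI. Another characterization of $\Tt$, by a restricted LSI, is in~\cite{GRS11}. Bobkov and G\"otze~\cite{BG99} showed that LSI implies, for suitable $C$ and $r$ and all smooth $g$,
\begin{equation}\label{eq:BG}
\log\E_\nu e^{g-\E_\nu g}\le\frac Cr\log\E_\nu e^{r\|\nabla g\|^2};
\end{equation}
see~\cite{IR20} for refinements. We are not aware of an earlier characterization of the measures satisfying~\eqref{eq:BG}.

\subsection{Contributions}

Our results are listed below and compared in Table~\ref{tab}.
\begin{enumerate}
\item We show that the worst-case bias of ILD over the powers $\nu^{\otimes n}$ determines the LSI constant of $\nu$ exactly; see Theorem~\ref{thm:lsi}. Hence no weaker assumption that is preserved by products can replace LSI in the second term of~\eqref{eq:YW}, even under $L^\infty$ error.

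\item For conservative estimators, we prove stable, dimension-free bounds under $\Tt$ and a lower bound on the Hessian; see Theorem~\ref{thm:suff}. Conversely, a stable bound for $\nu$ alone implies $\Tt$; see Theorem~\ref{thm:nec}. As a consequence, \eqref{eq:BG} is equivalent to $\Tt$ when the Hessian is bounded below.

\item We construct a log-smooth target on $\R^{12}$ for which conservative estimators are stable, while uniformly Lipschitz estimators with arbitrarily small MGF error make ILD and ILA transient; see Theorem~\ref{thm:sep}.
\end{enumerate}

\begin{table}[h]
\caption{Conditions on the Target for a Stable Bound under MGF Error}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
Estimator & Condition & Status & Reference\\ \hline
general & LSI & sufficient & \cite{Wan17,YW22}\\
 & LSI & necessary for a dimension-free bound & Theorem~\ref{thm:lsi}\\
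 & $\Tt$, bounded Hessian & not sufficient, even in $\R^{12}$ & Theorem~\ref{thm:sep}\\ \hline
conservative & $\Tt$, Hessian bounded below & sufficient & Theorem~\ref{thm:suff}\\
 & $\Tt$ & necessary & Theorem~\ref{thm:nec}\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Problem setting}

The target is a probability density $\nu\propto e^{-f}$ on $\R^d$ with $f\in C^\infty$. Its score is $s_\nu=-\nabla f$. We write $\nu^n=\nu^{\otimes n}$, and $x=(x_1,\dots,x_n)$ with $x_i\in\R^d$ for a point of $\R^{nd}$.

\subsection{Sampling with an inexact score function}

An estimator is a $C^\infty$ vector field $s=s_\nu+u$, and $u$ is its error. It is \emph{conservative} if $u=\nabla g$ for some $g$. ILD and ILA with step size $h$ are
\[
dX_t=s(X_t)\,dt+\sqrt2\,dW_t,\qquad x_{k+1}=x_k+h\,s(x_k)+\sqrt{2h}\,z_k,
\]
where $W$ is a Brownian motion and the $z_k$ are independent standard Gaussians. We write $\pi_u$ for the invariant law of ILD. It exists when $u\in C_c^\infty$ (Fact~\ref{f:diff}). As in~\cite{YW22}, the MGF error of order $r>0$ and the $L^\infty$ error are
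\[
\emgf^2(r,u)=\frac1r\log\E_\nu e^{r\|u\|^2},\qquad \varepsilon_\infty(u)=\sup_x\|u(x)\|.
\]
The MGF error is nondecreasing in $r$ and at most $\varepsilon_\infty$. We set $\emgf(\infty,u)=\varepsilon_\infty(u)$.

\subsection{Notations and definitions}

The KL divergence, relative Fisher information and R\'enyi divergence are
\[
H_\nu(\rho)=\E_\rho\log\frac\rho\nu,\qquad J_\nu(\rho)=\E_\rho\Big\|\nabla\log\frac\rho\nu\Big\|^2,\qquad R_{q,\nu}(\rho)=\frac1{q-1}\log\E_\nu\Big(\frac\rho\nu\Big)^q .
\]
We write $W_2$ for the quadratic Wasserstein distance and $\TV(\rho,\nu)=\sup_E|\rho(E)-\nu(E)|$.

\begin{definition}[Functional inequalities]
The distribution $\nu$ is $\alpha$-LSI if $H_\nu(\rho)\le\frac1{2\alpha}J_\nu(\rho)$ for all $\rho$. It is $\alpha$-$\Tt$ if $W_2^2(\rho,\nu)\le\frac2\alpha H_\nu(\rho)$ for all $\rho$. It is $\alpha$-PI (Poincar\'e) if $\Var_\nu F\le\frac1\alpha\E_\nu\|\nabla F\|^2$ for all smooth $F$. We denote the optimal LSI and $\Tt$ constants by $\aL$ and $\aT$, with value $0$ if the inequality fails.
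\end{definition}

Since LSI tensorizes, \eqref{eq:YW} holds for every $\nu^n$ with the same constants. The next definition records the best constant in such a dimension-free bound. It uses the $L^\infty$ error, so that a lower bound applies to every MGF order.

\begin{definition}[Worst-case bias]
Let $\pi_u$ be the invariant law of ILD with estimator $s_{\nu^n}+u$, and set
\[
\Bias(\nu)=\sup_{n\ge1}\ \sup_{0\ne u\in C_c^\infty(\R^{nd};\R^{nd})}\frac{H_{\nu^n}(\pi_u)}{\varepsilon_\infty^2(u)} .
\]
Let $\Bc(\nu)$ be the same supremum restricted to $u=\nabla g$ with $g\in C_c^\infty(\R^{nd})$.
\end{definition}

\subsection{Assumptions}

Our upper bounds use the following. The converse results need none of them.

\begin{assumption}[Talagrand]\label{a:T}
$\nu$ is $\alpha$-$\Tt$ for some $\alpha>0$.
\end{assumption}

\begin{assumption}[Hessian lower bound]\label{a:L}
$\nabla^2f\succeq-LI_d$ for some $L\ge0$. This holds if $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz.
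\end{assumption}

\begin{assumption}[Conservative estimator with MGF error]\label{a:g}
$s=s_\nu+\nabla g$, and $\emgf^2=\emgf^2(r,\nabla g)$ is finite for some $r\ge4r_0$, where $r_0=\frac1\alpha+\frac{L}{3\alpha^2}$.
\end{assumption}

\section{Main results}

\subsection{General estimators and the log-Sobolev inequality}

\begin{theorem}[Worst-case bias of ILD]\label{thm:lsi}
For every target $\nu$, with the convention $1/0=\infty$,
\[
\Bias(\nu)=\frac1{2\aL}\qquad\text{and}\qquad\frac1{2\aT}\le\Bc(\nu)\le\frac2{\aT}.
\]
\end{theorem}

The new part is the lower bound on $\Bias(\nu)$. The matching upper bound follows from~\cite{Wan17}, and the bounds on $\Bc(\nu)$ are short consequences of~\cite{Goz09}.

\begin{corollary}\label{cor:lsi}
Let $0<C<\infty$. Suppose that for every $n$ and $u\in C_c^\infty$ there is an order $r$ such that ILD started from $\nu^n$ satisfies $\liminf_{t\to\infty}H_{\nu^n}(\rho_t)\le C\emgf^2(r,u)$. Then $\nu$ is $\frac1{2C}$-LSI. For $L$-smooth $f$, the same conclusion holds if instead ILA started from $\nu^n$ satisfies $\liminf_{h\to0}\sup_kH_{\nu^n}(\rho_k)\le C\emgf^2(r,u)$.
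\end{corollary}

We outline the argument here. The full proofs are in Appendix~\ref{app:lsi}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:lsi}]
Fix $\rho$. The error $\nabla\log(\rho^n/\nu^n)$ has bias $nH_\nu(\rho)$. Its squared norm is about $nJ_\nu(\rho)$ at points typical for $\rho^n$, but can be far larger elsewhere, and truncating it may change the invariant law completely. We therefore first allow the error to depend on time. We move the $n$ particles slowly from $\nu$ to $\rho$ through mixtures of the two. Fisher information is convex, so the cost per particle stays below $J_\nu(\rho)$ up to a small error. We hold the particles at $\rho$, let them relax to $\nu$, and repeat. The relaxation keeps rare truncation events from accumulating.

\begin{lemma}\label{lem:periodic}
Suppose $\nu$ satisfies a Poincar\'e inequality. Let $\rho=\varphi\nu\ne\nu$ be a probability density with $\varphi$ smooth, positive and constant outside a ball, and let $\delta\in(0,1)$. There exist $n$, $T$, and fields $U_t\in C_c^\infty(\R^{nd};\R^{nd})$, piecewise constant in $t\in[0,T)$, with $\|U_t(x)\|^2\le(1+5\delta)nJ_\nu(\rho)$, such that
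\begin{equation}\label{eq:periodic}
dX_t=\big(s_{\nu^n}(X_t)+U_t(X_t)\big)\,dt+\sqrt2\,dW_t
\end{equation}
has a solution with $\Law(X_T)=\Law(X_0)$ and the following property. Each of the $n$ marginals of $\bar\pi=\frac1T\int_0^T\Law(X_t)\,dt$ is within $6\delta$ of $\rho$ in total variation.
\end{lemma}

We then average out the time dependence. This is the Markovian projection used in mimicking theorems and in ergodic control~\cite{Gyo86,ABG12}. It preserves the $L^\infty$ bound, but there is no reason for the result to be a gradient.

\begin{lemma}\label{lem:average}
In the setting of Lemma~\ref{lem:periodic}, $\bar\pi=\pi_u$ for some $u\in C_c^\infty$ with $\varepsilon_\infty(u)\le\sup_{t,x}\|U_t(x)\|$.
\end{lemma}

Letting $\delta\to0$ gives $H_\nu(\rho)\le\Bias(\nu)J_\nu(\rho)$, which is LSI.
\end{proof}

\subsection{Conservative estimators and Talagrand's inequality}

The second half of Theorem~\ref{thm:lsi} concerns $L^\infty$ error. We now show that $\Tt$ also governs conservative estimators under MGF error.

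\begin{theorem}[Stable bounds under $\Tt$]\label{thm:suff}
Under Assumptions~\ref{a:T}, \ref{a:L} and~\ref{a:g}, ILD does not explode and has the invariant law $\hat\nu\propto e^g\nu$. Moreover:
\begin{enumerate}
\item[(a)] $H_\nu(\hat\nu)\le\frac4\alpha\emgf^2$, and $R_{q,\nu}(\hat\nu)\le\frac{2q}\alpha\emgf^2$ for $2\le q\le\sqrt{r/r_0}$.
\item[(b)] For every $\rho_0$ and $t\ge0$,
\[
H_\nu(\rho_t)\le4H_\nu(\rho_0)+\frac6\alpha\emgf^2 .
\]
The same bound holds along every Markov chain that leaves $\hat\nu$ invariant.
\item[(c)] If $\rho_0\le A\nu$, then $H_\nu(\rho_t)\le8Ae^{-\alpha t}+\frac{40A^2}{\alpha}\emgf^2$.
\end{enumerate}
\end{theorem}

Part (b) covers the Metropolis-adjusted Langevin algorithm for the learned energy $f-g$, at any step size. Part (c) cannot take the form~\eqref{eq:YW}, since for $g=0$ that bound already implies LSI. Compared with~\eqref{eq:YW}, the weaker assumption on the target costs a larger MGF order.

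The proof in~\cite{YW22} absorbs the score error into the Fisher information, which requires LSI. We integrate the error along an optimal transport instead, in the spirit of the HWI inequality~\cite{OV00}. This gives the following lemma, from which Appendix~\ref{app:suff} derives the theorem.

\begin{lemma}\label{lem:BG}
Under Assumptions~\ref{a:T} and~\ref{a:L}, inequality~\eqref{eq:BG} holds with $C=1/\alpha$ and $r=r_0$, for every $g\in C^1$ that makes its right-hand side finite.
\end{lemma}

The converse needs neither products nor a bound on the Hessian. Its proof is in Appendix~\ref{app:nec}.

\begin{theorem}[Necessity of $\Tt$]\label{thm:nec}
Let $0<C,r<\infty$. Suppose that $H_\nu(\pi_{\nabla g})\le C\emgf^2(r,\nabla g)$ for all $g\in C_c^\infty(\R^d)$, or that~\eqref{eq:BG} holds for all such $g$. Then $\nu$ is $\alpha$-$\Tt$ with $\alpha=1/(24\max(C,r))$.
\end{theorem}

Theorem~\ref{thm:suff}, Lemma~\ref{lem:BG} and Theorem~\ref{thm:nec} together give the following.

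\begin{corollary}
If $\nabla^2f$ is bounded below, the following are equivalent: (i) $\nu$ satisfies $\Tt$; (ii) for some $C,r$, every conservative estimator with finite MGF error of order $r$ has bias $H_\nu(\pi_u)\le C\emgf^2(r,u)$; (iii) inequality~\eqref{eq:BG} holds for some $C,r$. The relations between the constants do not involve $d$.
\end{corollary}

\begin{example}[Products are needed in Theorem~\ref{thm:lsi}]
Let $f_0$ be even on $\R$ with $f_0'(x)=\mathrm{dist}(x,\{0,1,2,4,8,\dots\})$ for $x\ge0$. Let $f$ be its convolution with an even mollifier supported in $[-1,1]$. Then $f$ is $1$-smooth and $|f-f_0|\le\frac12$. For $0\le\ell\le x$, the interval $(x-\ell/2,x)$ contains at most one zero of $f_0'$, so $f_0(x-\ell)\le f_0(x)-\ell^2/64$. By Lemma~\ref{lem:descent} below, $\nu$ satisfies $\Tt$. It fails LSI, because a fixed bump density translated to $2^k$ has bounded $J_\nu$ and diverging $H_\nu$. On $\R$ every estimator is conservative, so Theorem~\ref{thm:suff} needs no restriction on the form of the estimator. Yet $\Bias(\nu)=\infty$.
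\end{example}

\section{A target that separates the two classes}

The next result shows that in a fixed dimension, dropping conservativity can destroy the invariant law altogether.

\begin{theorem}[Transience under vanishing MGF error]\label{thm:sep}
There exist constants $L,L_s,h_0>0$, a target $\nu$ on $\R^{12}$ that satisfies $\Tt$ with $L$-smooth $f$, and $L_s$-Lipschitz estimators $s_k=s_\nu+u_k$ such that:
\begin{enumerate}
\item[(a)] For every $r<\infty$, $\emgf(r,u_k)$ is finite and tends to $0$ as $k\to\infty$.
\item[(b)] For every $k$ and every initial law, ILD with estimator $s_k$ tends to infinity almost surely. So does ILA with any step size $h\le h_0$. In particular, their KL divergence with respect to $\nu$ tends to infinity.
\end{enumerate}
\end{theorem}

For the same target, conservative estimators satisfy all the bounds of Theorem~\ref{thm:suff}. The full proof is in Appendix~\ref{app:sep}.

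\begin{proof}[Proof sketch of Theorem~\ref{thm:sep}]
Whitney~\cite{Whi35} constructed a function that is not constant on an arc of its critical points. We build a large-scale analogue from a snowflake curve~\cite{Ass83} and a Lasry--Lions regularization~\cite{LL86}. The potential grows quadratically, but along a curve to infinity $\|\nabla f(x)\|^2=O(\|x\|)$. An error of this size has a finite MGF of every order, and it can push the process along the curve. The curve folds at all large scales, so that following it inward lowers $f$ by the square of the Euclidean distance covered. This yields $\Tt$ through the following criterion.

\begin{lemma}\label{lem:descent}
Let $f$ be $L$-smooth, $o\in\R^d$ and $c,C_0>0$. Suppose that for every $x$ and $0\le\ell\le\|x-o\|$ there is $z$ with $\|z-x\|=\ell$ and $f(z)\le f(x)-c\ell^2+C_0$. Then $\nu\propto e^{-f}$ satisfies $\Tt$.
\end{lemma}

Transience follows by comparing the process with the noiseless flow near the curve.
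\end{proof}

\section{Conclusion and discussion}

We identified the condition on the target that prevents score error from accumulating. For dimension-free bounds over all estimators, it is LSI, with an exact constant. For conservative estimators and log-smooth targets, it is $\Tt$. Learning an energy therefore strictly enlarges the class of targets on which an accurate score gives an accurate long-run sampler.

Several questions remain. The proof of Theorem~\ref{thm:lsi} does not track how large $n$, or the Lipschitz constant of the estimator, must be. We do not know whether the term $L/\alpha^2$ in the MGF order is necessary. In discrete time, Theorem~\ref{thm:suff} covers chains that preserve $\hat\nu$, and it does not cover the unadjusted ILA. Finally, we did not optimize the dimension in Theorem~\ref{thm:sep}; it must be at least two.

\appendix

\section{Review of known results}

\begin{fact}[Ergodicity; {\cite{BGL14}, \cite[Ch.~4]{Kha12}, \cite[Theorem 4.9.17]{EK86}}]\label{f:diff}
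The Langevin dynamics of a smooth positive probability density $\nu$ does not explode and is reversible with respect to $\nu$. For $u\in C_c^\infty$, including $u=0$, ILD does not explode and converges in total variation to $\pi_u$ from every initial law. Moreover, $\pi_u$ is the only probability density $\pi$ with $\E_\pi[\Delta\psi+\langle s,\nabla\psi\rangle]=0$ for all $\psi\in C_c^\infty$.
\end{fact}

\begin{fact}[Donsker--Varadhan]
$\E_\rho F\le H_\nu(\rho)+\log\E_\nu e^F$. In particular,
\begin{align}
\E_\rho\|u\|^2&\le\emgf^2(r,u)+H_\nu(\rho)/r,\label{eq:dv}\\
H_\nu(\rho)&\le2H_\mu(\rho)+R_{2,\nu}(\mu).\label{eq:tri}
\end{align}
\end{fact}

\begin{fact}[{\cite{OV00,BGL01,BGL14}, \cite[Theorem 1.1]{Liu19}}]\label{f:ineq}
$\alpha$-LSI implies $\alpha$-$\Tt$, which implies $\alpha$-PI. Each passes from $\nu$ to $\nu^n$ with the same constant. If $\nu$ is $\beta$-PI, then $W_2^2(\rho,\nu)\le\frac2\beta\Var_\nu(\rho/\nu)$.
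\end{fact}

\begin{fact}[{\cite{Goz09}; see also \cite[Theorem 1.9]{LY22}}]\label{f:goz}
$\nu$ is $\alpha$-$\Tt$ if and only if $\log\E_{\nu^n}e^{g-\E_{\nu^n}g}\le\mathrm{Lip}(g)^2/(2\alpha)$ for all $n$ and all bounded Lipschitz $g$.
\end{fact}

\begin{fact}[Displacement convexity; {\cite[Ch.~5]{Vil03}}]\label{f:disp}
Let $\nabla^2f\succeq-LI_d$, and let $\nu,\rho$ have finite second moments. If $(Z_0,Z_1)$ is an optimal coupling of $(\nu,\rho)$ and $\mu_t$ is the law of $Z_t=(1-t)Z_0+tZ_1$, then $H_\nu(\mu_t)\le tH_\nu(\rho)+\frac L2t(1-t)W_2^2(\rho,\nu)$.
\end{fact}

\begin{fact}[{\cite[Theorem 2.3]{Wan17}}]\label{f:wang}
If $\nu$ is $\alpha$-LSI, $r>\frac1{2\alpha}$ and $\emgf(r,u)<\infty$, then $\pi_u$ exists and $J_\nu(\pi_u)\le(1-\frac1{2\alpha r})^{-1}\emgf^2(r,u)$.
\end{fact}

\section{Proof of Theorem~\ref{thm:lsi}}\label{app:lsi}

We begin with two auxiliary results. The first is Herbst's argument.

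\begin{lemma}\label{lem:herbst}
Let $r\in(0,\infty]$. If $H_\nu(\pi_{\nabla g})\le C\emgf^2(r,\nabla g)$ for all $g\in C_c^\infty$, then $\log\E_\nu e^{g-\E_\nu g}\le C\emgf^2(r,\nabla g)$ for all $g\in C_c^\infty$. The latter inequality extends from $C_c^\infty$ to all bounded Lipschitz $g$.
\end{lemma}

\begin{proof}
Let $\Lambda(t)=\log\E_\nu e^{t(g-\E_\nu g)}$. Since $\pi_{t\nabla g}\propto e^{tg}\nu$, for $0<t\le1$ we have
\[
t\Lambda'(t)-\Lambda(t)=H_\nu(\pi_{t\nabla g})\le Ct^2\emgf^2(rt^2,\nabla g)\le Ct^2\emgf^2(r,\nabla g).
\]
Integrate $(\Lambda(t)/t)'$ over $(0,1]$. For the extension, mollify $g$ and multiply it by cutoffs $\zeta(x/k)$. The resulting functions are uniformly bounded, their Lipschitz constants are at most $\mathrm{Lip}(g)+o(1)$, and they converge almost everywhere together with their gradients. Dominated convergence applies.
\end{proof}

The second says that a bounded push inside a fixed ball cannot place much mass on a set that is rare under $\nu$, however long it acts.

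\begin{lemma}\label{lem:ac}
Let $\nu$ be $\beta$-PI, $\mathcal B$ a ball and $M<\infty$. There is a continuous nondecreasing function $\omega$ with $\omega(0)=0$, depending only on $\nu,\mathcal B,M$, with the following property. If $Z_0\sim\nu$ and $dZ_t=(s_\nu(Z_t)+v_t)\,dt+\sqrt2\,dW_t$ with $v$ adapted and $\|v_t\|\le M\mathbf 1_{\mathcal B}(Z_t)$, then
\begin{equation}\label{eq:ac}
\E\psi(Z_t)\le\omega(\E_\nu\psi)\qquad\text{for all $t\ge0$ and all measurable $\psi:\R^d\to[0,1]$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $P_\sigma$ be the Langevin semigroup of $\nu$. First take $\psi\in C_c^\infty$ and put $a=\E_\nu\psi$. The function $P_\sigma\psi-a$ solves the backward equation, is bounded by $1$, and has $L^2(\nu)$ norm at most $e^{-\beta\sigma}\sqrt a$. For $\kappa\in(0,1]$, interior parabolic estimates on a larger ball give
\[
\sup_{\mathcal B}\|\nabla P_\sigma\psi\|\le C\sigma^{-1/2}\quad(\sigma\le1),\qquad
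\sup_{\mathcal B}\|\nabla P_\sigma\psi\|\le C_\kappa e^{-\beta\sigma}\sqrt a\quad(\sigma\ge\kappa).
\]
Apply It\^o's formula to $P_{t-\sigma}\psi(Z_\sigma)$. The local martingale part is bounded, so
\[
\E\psi(Z_t)=a+\int_0^t\E\langle v_\sigma,\nabla P_{t-\sigma}\psi(Z_\sigma)\rangle\,d\sigma\le2MC\sqrt\kappa+(1+MC_\kappa/\beta)\sqrt a .
\]
Let $\omega(a)$ be the infimum of the right-hand side over $\kappa$. It is concave and nondecreasing with $\omega(0+)=0$, hence continuous. General $\psi$ follow by approximation in $L^1(\nu+\Law(Z_t))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:periodic}}

\begin{proof}
Write $J=J_\nu(\rho)>0$, and let $\varphi$ be constant outside the ball $\mathcal B$. We choose the parameters in the order $m,M,\eta,S,\tau,T,n,R$.

\emph{Step 1: the schedule for one particle.} Since $\varphi$ is bounded above and away from zero, we can choose $m$ so that the densities $\rho^{(j)}=(1-\frac jm)\nu+\frac jm\rho$ satisfy $\rho^{(j-1)}\le(1+\delta)\rho^{(j)}$ for $1\le j\le m$. The fields $w^{(j)}=\nabla\log(\rho^{(j)}/\nu)$ are smooth, vanish outside $\mathcal B$, and are bounded by some $M$. By convexity of Fisher information, $\E_{\rho^{(j)}}\|w^{(j)}\|^2\le J$.

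Put $\eta=\min(\delta,\delta J/M^2)$. Choose $S$ so that, for each $j$, the Langevin dynamics of $\rho^{(j)}$ started from $\rho^{(j-1)}$ is within $\eta/m$ of $\rho^{(j)}$ in total variation at time $S$. Let $\omega$ be given by Lemma~\ref{lem:ac}, and let $D_\tau(y)=\TV(P_\tau(y,\cdot),\nu)$. By Fact~\ref{f:diff} and dominated convergence, we can choose $\tau$ with $\omega(\E_\nu D_\tau)\le\delta\eta$. Set $T=(\tau+mS)/\delta$ and
\[
w_t=\begin{cases}0,&0\le t<\tau,\\ w^{(j)},&\tau+(j-1)S\le t<\tau+jS,\quad1\le j\le m,\\ w^{(m)},&\delta T\le t<T.\end{cases}
\]

Let $\lambda_t$ be the law of the diffusion with drift $s_\nu+w_t$ started from $\nu$. Then $\lambda_\tau=\nu$. Markov kernels contract total variation, so $\TV(\lambda_{\tau+jS},\rho^{(j)})\le j\eta/m$ by induction. The dynamics of stage $j$ preserves the property of being at most $(1+\delta)\rho^{(j)}$. Hence during that stage $\lambda_t$ is within $\eta$ of a law with this property. It follows that
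\begin{equation}\label{eq:one}
\E_{\lambda_t}\|w_t\|^2\le(1+2\delta)J\quad(0\le t<T),\qquad\TV(\lambda_t,\rho)\le\eta\quad(\delta T\le t<T).
\end{equation}

\emph{Step 2: the periodic process.} Let $\theta:\R\to[0,1]$ be smooth, equal to $1$ below $(1+4\delta)J$ and to $0$ above $(1+5\delta)J$. Let $\chi\in C_c^\infty(\R^{nd};[0,1])$ equal $1$ for $\|x\|\le R$. Define
\[
a_t(x)=\frac1n\sum_{i=1}^n\|w_t(x_i)\|^2,\qquad U_t(x)=\chi(x)\,\theta(a_t(x))\,\big(w_t(x_1),\dots,w_t(x_n)\big).
\]
Then $\|U_t\|^2\le(1+5\delta)nJ$.

Extend $U_t$ periodically and start~\eqref{eq:periodic} from $\nu^n$. It does not explode, by Girsanov's theorem. Each of its $n$ coordinates satisfies the hypothesis of Lemma~\ref{lem:ac}, so the laws at times $kT$ are tight. The transition kernel over one period is Feller. Hence any weak limit point $\mu$ of the Ces\`aro averages of these laws is invariant for it. The marginals of $\mu$ satisfy~\eqref{eq:ac} for continuous $\psi$, and so for all $\psi$. From now on $X_0\sim\mu$. Although $\mu$ depends on $n$ and $R$, the function $\omega$ does not.

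\emph{Step 3: the truncation is rarely active.} Let $Y=(Y^1,\dots,Y^n)$ start from $X_0$ and use the same Brownian motion as $X$, with drift $s_\nu+w_t$ in each coordinate. Given $X_0$, its coordinates are independent.

Put $\bar D=\frac1n\sum_iD_\tau(X_0^i)$. By~\eqref{eq:ac}, $\E\bar D\le\delta\eta$, so $\PP(\bar D>\eta)\le\delta$. For $t\ge\tau$, the conditional law of $Y_t^i$ is within $D_\tau(X_0^i)$ of $\lambda_t$. For $t<\tau$ we have $a_t=0$. Thus on $\{\bar D\le\eta\}$, \eqref{eq:one} gives
\[
\E[a_t(Y_t)\mid X_0]\le(1+2\delta)J+M^2\eta\le(1+3\delta)J\qquad(0\le t<T).
\]

Consider one of the finitely many intervals on which $w_t$ is constant. There, It\^o's formula writes $\|w_t(Y_t^i)\|^2$ as a bounded initial value, plus the integral of a bounded process, plus a martingale with bounded quadratic variation. The bounds do not depend on $n$, $R$ or $X_0$, because $\|w_t\|^2\in C_c^\infty(\R^d)$. Conditional independence and Doob's inequality give
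\[
\E\sup_{t<T}\big|a_t(Y_t)-\E[a_t(Y_t)\mid X_0]\big|\le C/\sqrt n
\]
with $C$ independent of $n$ and $R$. Choose $n$ so that the supremum exceeds $\delta J$ with probability at most $\delta$.

Finally, let $\psi_R(y)$ be the probability that one coordinate of $Y$, started at $y$, leaves the ball of radius $R/\sqrt n$ by time $T$. Non-explosion gives $\E_\nu\psi_R\to0$ as $R\to\infty$. Choose $R$ with $n\,\omega(\E_\nu\psi_R)\le\delta$.

With probability at least $1-3\delta$ we now have $\chi(Y_t)\theta(a_t(Y_t))=1$ for all $t<T$. On this event $X=Y$ on $[0,T]$, by pathwise uniqueness. For $\delta T\le t<T$, it follows that
\[
\TV(\Law(X_t^i),\rho)\le3\delta+\E D_\tau(X_0^i)+\eta\le5\delta .
\]
The remaining times make up a fraction $\delta$ of the period.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:average}}

\begin{proof}
Let $0=t_0<\dots<t_N=T$ be such that $U_t=U^{(j)}$ on $[t_{j-1},t_j)$. Put $\mu_t=\Law(X_t)$ and $p_j=\frac1T\int_{t_{j-1}}^{t_j}\mu_t\,dt$, so that $\bar\pi=\sum_jp_j$. By parabolic regularity, $\mu_t$ has a positive density that is smooth on $(t_{j-1},t_j]\times\R^{nd}$. In particular $\mu_0=\mu_T$ is smooth. In the sense of distributions,
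\begin{equation}\label{eq:pj}
\Delta p_j-\nabla\cdot\big((s_{\nu^n}+U^{(j)})p_j\big)=(\mu_{t_j}-\mu_{t_{j-1}})/T .
\end{equation}
So $p_j$ is smooth by elliptic regularity, and it is positive. Hence $u=\sum_jp_jU^{(j)}/\bar\pi$ belongs to $C_c^\infty$. At each point it is a convex combination of the $U^{(j)}$, which gives the bound on $\varepsilon_\infty(u)$. Summing~\eqref{eq:pj} over $j$ gives $\Delta\bar\pi-\nabla\cdot((s_{\nu^n}+u)\bar\pi)=0$. By Fact~\ref{f:diff}, $\bar\pi=\pi_u$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lsi} and Corollary~\ref{cor:lsi}}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
\emph{Conservative errors.} Lemma~\ref{lem:herbst}, applied to each $\nu^n$ with $r=\infty$, and Fact~\ref{f:goz} give $\Bc(\nu)\ge1/(2\aT)$. For the upper bound, let $\aT>0$, $\pi\propto e^g\nu^n$ and $H=H_{\nu^n}(\pi)$. Then
\[
H\le H+H_\pi(\nu^n)=\E_\pi g-\E_{\nu^n}g\le\varepsilon_\infty W_2(\pi,\nu^n)\le\varepsilon_\infty\sqrt{2H/\aT},
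\]
so $H\le2\varepsilon_\infty^2/\aT$.

\emph{General errors.} Fact~\ref{f:wang} with $r\to\infty$ and LSI for $\nu^n$ give $\Bias(\nu)\le1/(2\aL)$. For the reverse inequality we may assume $\Bias(\nu)<\infty$. Then $\Bc(\nu)<\infty$, so $\nu$ satisfies $\Tt$ and hence PI.

Take $\rho=\varphi\nu$ and $u$ as in Lemmas~\ref{lem:periodic} and~\ref{lem:average}. The Donsker--Varadhan inequality with $F(x)=\sum_i\log\varphi(x_i)$ gives
\[
n\big(H_\nu(\rho)-12\delta\|\log\varphi\|_\infty\big)\le\E_{\pi_u}F\le H_{\nu^n}(\pi_u)\le\Bias(\nu)(1+5\delta)\,nJ_\nu(\rho).
\]
Divide by $n$ and let $\delta\to0$ to get $H_\nu(\rho)\le\Bias(\nu)J_\nu(\rho)$. Now take $\varphi=(\psi^2+\kappa)/(1+\kappa)$, where $\psi\in C_c^\infty$ and $\E_\nu\psi^2=1$, and let $\kappa\to0$. We obtain $\E_\nu[\psi^2\log\psi^2]\le4\Bias(\nu)\E_\nu\|\nabla\psi\|^2$. This is LSI with constant $1/(2\Bias(\nu))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lsi}]
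KL divergence is weakly lower semicontinuous and $\rho_t\to\pi_u$. So $H_{\nu^n}(\pi_u)\le C\emgf^2\le C\varepsilon_\infty^2$, and $\Bias(\nu)\le C$. If $f$ is $L$-smooth, then $s$ is Lipschitz, and the law of ILA at step $\lfloor t/h\rfloor$ converges weakly to $\rho_t$ as $h\to0$. Thus the hypothesis on ILA implies the one on ILD.
\end{proof}

\section{Proof of Theorem~\ref{thm:suff}}\label{app:suff}

\subsection{Proof of Lemma~\ref{lem:BG}}

\begin{proof}
Write $\varepsilon^2=\emgf^2(r_0,\nabla g)$. Since $\nabla g\in L^2(\nu)$, PI gives $g\in L^2(\nu)$. Let $H=H_\nu(\rho)<\infty$. By $\Tt$, both $\nu$ and $\rho$ have finite second moments. In the notation of Fact~\ref{f:disp},
\[
\int_0^1H_\nu(\mu_t)\,dt\le\Big(\frac12+\frac L{6\alpha}\Big)H=\frac{\alpha r_0}2H .
\]
By Cauchy--Schwarz, $\Tt$ and~\eqref{eq:dv},
\[
\big(\E|g(Z_1)-g(Z_0)|\big)^2\le W_2^2(\rho,\nu)\int_0^1\E_{\mu_t}\|\nabla g\|^2dt\le\frac{2H}\alpha\Big(\varepsilon^2+\frac{\alpha H}2\Big)\le\Big(H+\frac{\varepsilon^2}\alpha\Big)^2 .
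\]
Therefore $\E_\rho g-H\le\E_\nu g+\varepsilon^2/\alpha$. For $\rho\propto e^g\mathbf 1_{\{\|x\|\le R\}}\nu$, the left-hand side equals $\log\int_{\|x\|\le R}e^gd\nu$. Let $R\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:suff}}

\begin{proof}
Put $\delta=\emgf^2/\alpha$. Since $\emgf^2(r_0,p\nabla g)=p^2\emgf^2(p^2r_0,\nabla g)$, Lemma~\ref{lem:BG} gives
\begin{equation}\label{eq:p}
\log\E_\nu e^{pg}\le p\,\E_\nu g+p^2\delta\qquad\text{for }|p|\le\sqrt{r/r_0}.
\end{equation}
This range includes $|p|\le2$. Normalize $g$ so that $\E_\nu e^g=1$. Then ILD is the Langevin dynamics of $\hat\nu=e^g\nu$, and Fact~\ref{f:diff} applies. By Jensen's inequality and~\eqref{eq:p} with $p=1$, the number $m=-\E_\nu g$ lies in $[0,\delta]$.

(a) By~\eqref{eq:p}, $R_{q,\nu}(\hat\nu)\le q^2\delta/(q-1)\le2q\delta$. Also $H_\nu(\hat\nu)\le R_{2,\nu}(\hat\nu)\le4\delta$.

(b) By~\eqref{eq:p}, $R_{2,\nu}(\hat\nu)\le4\delta-2m$ and $R_{2,\hat\nu}(\nu)\le\delta+m$. A kernel that preserves $\hat\nu$ does not increase $H_{\hat\nu}$. Using~\eqref{eq:tri} twice,
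\[
H_\nu(\rho_t)\le2H_{\hat\nu}(\rho_0)+4\delta-2m\le2\big(2H_\nu(\rho_0)+\delta+m\big)+4\delta-2m=4H_\nu(\rho_0)+6\delta .
\]

(c) Note that $A\ge1$. If $A\delta>\frac14$, then (b) gives $H_\nu(\rho_t)\le4\log A+6\delta\le22A^2\delta$. So assume $A\delta\le\frac14$. Let $\varphi=\rho_0/\nu$, $Z=\E_{\rho_0}e^g$ and $\sigma_0=\varphi\hat\nu/Z$. Then
\[
H_{\sigma_0}(\rho_0)=\log Z-\E_{\rho_0}g\le\E_{\rho_0}[e^g-1-g]\le A\,\E_\nu[e^g-1-g]\le A\delta .
\]
Since $(1-e^{g/2})^2\le e^g-1-g$, the triangle inequality in $L^2(\rho_0)$ also gives $\sqrt Z\ge1-\sqrt{A\delta}\ge\frac12$.

Let $\sigma_t=v_t\hat\nu$ be the law of ILD started from $\sigma_0$. Then $0\le v_t\le4A$. Choose $c\in[0,4A]$ so that $(v_t-c)e^{g/2}$ has mean zero under $\nu$. Applying $\alpha$-PI to this function,
\[
\Var_{\hat\nu}v_t\le\E_{\hat\nu}(v_t-c)^2\le\frac2\alpha\E_{\hat\nu}\|\nabla v_t\|^2+\frac{8A^2}\alpha\E_{\hat\nu}\|\nabla g\|^2 .
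\]
By~\eqref{eq:dv}, (a) and $r\ge4/\alpha$, the last term is at most $16A^2\delta$. Since $\frac d{dt}\Var_{\hat\nu}v_t=-2\E_{\hat\nu}\|\nabla v_t\|^2$, we obtain $\Var_{\hat\nu}v_t\le4Ae^{-\alpha t}+16A^2\delta$. Finally, \eqref{eq:tri} and $H_{\sigma_t}(\rho_t)\le H_{\sigma_0}(\rho_0)$ give
\[
H_\nu(\rho_t)\le2H_{\hat\nu}(\rho_t)+4\delta\le2\big(2A\delta+\Var_{\hat\nu}v_t\big)+4\delta\le8Ae^{-\alpha t}+40A^2\delta .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

We use the following auxiliary result. As in~\cite{CG06}, its proof treats the bounded part of a density separately from the excess. It uses the infimum convolution $Q_t\psi(x)=\inf_y\{\psi(y)+\frac1{2t}\|x-y\|^2\}$, as in~\cite{BGL01}.

\begin{lemma}\label{lem:crit}
Let $\nu$ be $\beta$-PI, $\lambda>0$ and $K\ge2$. Suppose that
\begin{equation}\label{eq:G}
\log\E_\nu e^G\le K\,\E_\nu G
\end{equation}
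for every bounded $G\ge0$ such that $\sqrt G$ is $\sqrt{\lambda/2}$-Lipschitz. Then $W_2^2(\rho,\nu)\le4\big(\frac1\lambda+\frac{K+2}\beta\big)H_\nu(\rho)$ for all $\rho$.
\end{lemma}

\begin{proof}
Let $\rho=\varphi\nu$ with $H=H_\nu(\rho)<\infty$. Let $\sigma=(\varphi-2)_+\nu$, and let $m<1$ be its mass. Fix a bounded continuous $\psi$ and put $F=Q_1\psi$, so that $Q_2\psi=Q_1F\le F$. Since $\nu$ has no atoms, there are $a\in\R$ and a set $E$ with $\nu(E)=m/K$ and $\{F>a\}\subset E\subset\{F\ge a\}$.

Let $G=\lambda Q_1\big((F-a)_+\big)$. Then $\sqrt G$ is an infimum of $\sqrt{\lambda/2}$-Lipschitz functions, and $Q_1F-a\le G/\lambda\le(F-a)_+$. Using $\sigma\le\rho$, the Donsker--Varadhan inequality and~\eqref{eq:G},
\[
\int Q_1F\,d\sigma\le ma+\frac{\E_\rho G}\lambda\le\frac H\lambda+ma+K\,\E_\nu(F-a)_+=\frac H\lambda+K\int_EF\,d\nu .
\]
The measure $\tilde\rho=(\min(\varphi,2)+K\mathbf 1_E)\nu$ has mass one. By the last display and Fact~\ref{f:ineq},
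\begin{equation}\label{eq:dual}
\E_\rho Q_2\psi\le\frac H\lambda+\E_{\tilde\rho}F\le\frac H\lambda+\E_\nu\psi+\frac12W_2^2(\tilde\rho,\nu)\le\frac H\lambda+\E_\nu\psi+\frac1\beta\Var_\nu(\tilde\rho/\nu).
\end{equation}

For $y\ge0$ we have $(\min(y,2)-1)^2+4(y-2)_+\le4(y\log y-y+1)$. For $y\le2$ this follows from $(y\log y)''\ge\frac12$. For $y\ge2$ it reads $y\log y-2y+\frac{11}4\ge0$, and the minimum of the left-hand side is $\frac{11}4-e>0$. Hence
\[
\Var_\nu(\tilde\rho/\nu)\le\E_\nu(\min(\varphi,2)-1)^2+(K+2)m\le(K+2)H .
\]
By Kantorovich duality, the supremum of $\E_\rho Q_2\psi-\E_\nu\psi$ over $\psi$ is $\frac14W_2^2(\rho,\nu)$. So~\eqref{eq:dual} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
By Lemma~\ref{lem:herbst}, either hypothesis gives~\eqref{eq:BG} for all bounded Lipschitz $g$. Replacing $g$ by $tg$ and letting $t\to0$ shows that $\nu$ is $\frac1{2C}$-PI.

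Let $1/\lambda=\max(2r,4C)$ and let $G$ be as in Lemma~\ref{lem:crit}. Then $\|\nabla G\|^2\le2\lambda G$. By~\eqref{eq:BG} and Jensen's inequality,
\[
\log\E_\nu e^G\le\E_\nu G+\frac Cr\log\E_\nu e^{2r\lambda G}\le\E_\nu G+2C\lambda\log\E_\nu e^G .
\]
So~\eqref{eq:G} holds with $K=2$. Lemma~\ref{lem:crit} gives $W_2^2\le4(\max(2r,4C)+8C)H_\nu\le48\max(C,r)H_\nu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
We may take $o=0$. Constants may depend on $f$ and $d$. The case $\ell=\|x\|$ shows that $\nu$ has Gaussian tails. On the half of the unit ball around $z$ where $\langle\nabla f(z),y-z\rangle\le0$, we have $f(y)\le f(z)+L/2$. So the density $\nu(x)$ satisfies
\begin{equation}\label{eq:ball}
\nu(x)\le Ce^{-c\ell^2}\,\nu\big(B(x,\ell+1)\big)\qquad\text{for }0\le\ell\le\|x\| .
\end{equation}
We check the two hypotheses of Lemma~\ref{lem:crit}.

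\emph{Poincar\'e inequality.} Let $F$ be a constant plus a $C_c^\infty$ function. Integration by parts gives $\E_\nu[\|\nabla f\|^2F^2]=\E_\nu[F^2\Delta f+2F\langle\nabla F,\nabla f\rangle]$, and hence
\[
\E_\nu[\|\nabla f\|^2F^2]\le4\E_\nu\|\nabla F\|^2+2Ld\,\E_\nu F^2 .
\]
Put $M^2=8Ld$. The set $\{\|\nabla f\|>M\}$ then contributes at most $C\E_\nu\|\nabla F\|^2+\frac14\E_\nu F^2$ to $\E_\nu F^2$.

Fix $\ell\ge1$ and tile $\R^d$ by cubes of diameter $1$. Consider a cube $Q$ containing a point $x$ with $\|\nabla f(x)\|\le M$ and $\|x\|\ge\ell$, and let $B_Q=B(x,\ell+1)$. By~\eqref{eq:ball}, $\nu(Q)\le Ce^{-c\ell^2}\nu(B_Q)$ with $C$ independent of $\ell$. The oscillation of $f$ on $B_Q$ is bounded in terms of $\ell$, so $\nu$ restricted to $B_Q$ satisfies a Poincar\'e inequality uniformly in $Q$. Comparing $F$ with its $\nu$-average on $B_Q$ gives
\[
\int_QF^2d\nu\le C_\ell\int_{B_Q}\|\nabla F\|^2d\nu+Ce^{-c\ell^2}\int_{B_Q}F^2d\nu .
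\]
Each point lies in $O(\ell^d)$ of the balls $B_Q$. For $\ell$ large enough, summing over $Q$ yields
\[
\E_\nu F^2\le C_\ell'\,\E_\nu\|\nabla F\|^2+\tfrac12\E_\nu F^2+\int_{B(0,\ell)}F^2d\nu .
\]
Subtract from $F$ its $\nu$-average on $B(0,\ell)$ and use the Poincar\'e inequality on that ball. This proves PI.

\emph{Inequality~\eqref{eq:G}.} Choose $N\ge1$ with $cN^2\ge2$. Let $G$ be bounded, with $a=\sqrt G$ being $\frac1{4N}$-Lipschitz. Then
\begin{equation}\label{eq:half}
G(y)\ge G(x)/4\qquad\text{whenever }\|y-x\|\le2Na(x).
\end{equation}
We split $\E_\nu[e^G-1]$ into three regions.
\begin{itemize}
\item Where $a(x)\le1$, we have $e^G-1\le2G$.
\item Where $1<a(x)\le\|x\|/N$, use~\eqref{eq:ball} with $\ell=Na(x)$. Since $\ell+1\le2Na(x)$, \eqref{eq:half} gives
\[
e^{G(x)}\nu(x)\le Ce^{-a(x)^2}\nu\big(B(x,\ell+1)\big)\le4C\int e^{-\|x-y\|^2/(4N^2)}G(y)\,d\nu(y).
\]
Integrating in $x$, this region contributes at most $C'\E_\nu G$.
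\item Where $a(x)>\max(1,\|x\|/N)$, \eqref{eq:half} applies to all $y\in B(0,1)$. So $G(x)\le C''\E_\nu G$ with $C''=4/\nu(B(0,1))$.
\end{itemize}
Altogether $\E_\nu e^G\le e^{C''\E_\nu G}+(2+C')\E_\nu G\le e^{(2+C'+C'')\E_\nu G}$.
\end{proof}

\subsection{Construction of the target}

From here on, $\lesssim$ and $\asymp$ hide constants that do not depend on the points, the curve parameters, the index $k$ or the step size.

\paragraph{The curve.} Define $\gamma:\R\to\mathbb C^6=\R^{12}$ by
\[
\gamma_j(t)=\sum_{l\ge0,\ l\equiv j\ (\mathrm{mod}\ 6)}2^{l/2}\big(e^{it/2^l}-1\big),\qquad j=0,\dots,5 .
\]
All its derivatives of positive order are bounded. With $\Delta=|t-t'|$, we claim that
\begin{equation}\label{eq:snow}
\|\gamma(t)-\gamma(t')\|\asymp\min(\Delta,\sqrt\Delta).
\end{equation}
The $l$-th term changes by at most $2^{l/2}\min(2,2^{-l}\Delta)$, and summing gives the upper bound. If $2^l\le\Delta<2^{l+1}$ with $l\ge0$, the $l$-th term changes by at least $0.9\cdot2^{l/2}$. The other terms of the same coordinate change by at most $4\cdot2^{l/2}\sum_{p\ge1}8^{-p}=\frac47\,2^{l/2}$ in total. If $\Delta<1$, the term $l=0$ changes by at least $0.9\Delta$ and the rest of $\gamma_0$ by at most $\Delta/7$. This proves~\eqref{eq:snow}.

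We stretch the curve so that the estimators can later be made Lipschitz. Let $\Phi(y)=\|y\|y$, which satisfies
\begin{equation}\label{eq:Phi}
\|\Phi(y)-\Phi(y')\|\asymp(\|y\|+\|y'\|)\,\|y-y'\| .
\end{equation}
Put $\Gamma_t=\Phi(\gamma(t))$ for $t\ge1$. Then $\|\gamma(t)\|\asymp\sqrt t$, $\|\Gamma_t\|\asymp t$ and $\|\Gamma_t-\Gamma_{t'}\|^2\asymp(t+t')\min(\Delta^2,\Delta)$. So there is $A\ge1$ such that
\begin{equation}\label{eq:Gamma}
\frac1A\|\Gamma_t-\Gamma_{t'}\|^2\le t^2-t'^2\le\frac A2\|\Gamma_t-\Gamma_{t'}\|^2+2t\qquad(1\le t'\le t).
\end{equation}

\paragraph{The potential.} For a finitely supported probability measure $p$ on $[1,\infty)$, write $\bar\Gamma=\E_p\Gamma_t$ and $c(p)=\E_p[t^2+A\|\Gamma_t-\bar\Gamma\|^2]$. Define
\[
V(x)=\inf_p\big\{c(p)+2A\|x-\bar\Gamma\|^2\big\}.
\]

\begin{lemma}\label{lem:V}
$V$ is $4A$-smooth, $V(x)\gtrsim\|x\|^2$, and $\|\nabla V(\Gamma_t)\|\lesssim\sqrt t$. Moreover, $V$ satisfies the descent hypothesis of Lemma~\ref{lem:descent} with $o=\Gamma_1$.
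\end{lemma}

\begin{proof}
The function $V-2A\|x\|^2$ is an infimum of affine functions, so it is concave. Also
\[
V(x)+2A\|x\|^2=\inf_p\big\{\E_p[t^2+A\|\Gamma_t\|^2]+A\|\bar\Gamma-2x\|^2\big\},
\]
which is convex because the expression in braces is jointly convex in $(p,x)$. Hence $V$ is $4A$-smooth.

Taking $p$ to be a point mass, and using $\E_p\|\Gamma_t-\bar\Gamma\|^2+\|x-\bar\Gamma\|^2=\E_p\|x-\Gamma_t\|^2$, we get
\[
\inf_{t'\ge1}\big\{t'^2+A\|x-\Gamma_{t'}\|^2\big\}\le V(x)\le t^2+2A\|x-\Gamma_t\|^2\qquad(t\ge1).
\]
Since $\|\Gamma_{t'}\|\lesssim t'$, the lower bound gives $V(x)\gtrsim\|x\|^2$. Combined with $\|x-\Gamma_{t'}\|^2\ge\frac12\|\Gamma_t-\Gamma_{t'}\|^2-\|x-\Gamma_t\|^2$ and~\eqref{eq:Gamma}, it also gives $V(x)\ge t^2-2t-A\|x-\Gamma_t\|^2$. Thus $|V-t^2|\lesssim t$ on $B(\Gamma_t,\sqrt t)$. By smoothness, $\|\nabla V(\Gamma_t)\|\lesssim\sqrt t$.

For the descent, fix $x$ and choose $p$ within $1$ of the infimum. Some atom $t$ of $p$ satisfies $t^2+A\|\Gamma_t-\bar\Gamma\|^2\le c(p)$. For $\eta\in[0,1]$, let $z=(1-\eta)x+\eta\Gamma_t$, and use $(1-\eta)p+\eta\delta_t$ in the definition of $V(z)$. Its value is
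\begin{align*}
&(1-\eta)c(p)+\eta\big(t^2+A\|\Gamma_t-\bar\Gamma\|^2\big)-A\eta^2\|\Gamma_t-\bar\Gamma\|^2+2A(1-\eta)^2\|x-\bar\Gamma\|^2\\
&\qquad\le V(x)+1-A\eta^2\big(\|\Gamma_t-\bar\Gamma\|^2+\|x-\bar\Gamma\|^2\big)\le V(x)+1-\tfrac A2\|z-x\|^2 ,
\end{align*}
where we used $(1-\eta)^2\le1-\eta^2$. At $\eta=1$ this says $t^2\le V(x)+1-\frac A2\|\Gamma_t-x\|^2$. For $1\le t'\le t$, \eqref{eq:Gamma} then gives
\[
V(\Gamma_{t'})\le t'^2\le t^2-\tfrac1A\|\Gamma_t-\Gamma_{t'}\|^2\le V(x)+1-\tfrac1{4A}\|\Gamma_{t'}-x\|^2 .
\]
So $V(z)\le V(x)+1-\frac1{4A}\|z-x\|^2$ along a continuous path from $x$ to $\Gamma_1$. This path attains every distance $\ell\le\|x-\Gamma_1\|$ from $x$.
\end{proof}

Let $f$ be the convolution of $V$ with an even, compactly supported mollifier. Then $f$ is $C^\infty$ and $4A$-smooth, and both $f-V$ and $\nabla f-\nabla V$ are bounded. By Lemmas~\ref{lem:descent} and~\ref{lem:V}, $\nu\propto e^{-f}$ satisfies $\Tt$.

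\subsection{Proof of Theorem~\ref{thm:sep}}

\begin{proof}
\emph{A flow along the curve.} By~\eqref{eq:snow}, $\|\gamma'\|\asymp1$. Let $a>0$ be small and let $y$ be within $3a$ of $\gamma(\R)$. The parameters $t$ with $\|y-\gamma(t)\|<3a$ lie in an interval of length $O(a)$, on which $t\mapsto\|y-\gamma(t)\|^2$ is strongly convex. So $y$ has a unique nearest point $\gamma(\tau(y))$. With $N(y)=y-\gamma(\tau(y))$, the implicit function theorem shows that $\tau$ is smooth and
\[
\nabla\tau=\frac{\gamma'(\tau)}{\|\gamma'(\tau)\|^2-\langle N,\gamma''(\tau)\rangle}.
\]
The field $b=\gamma'(\tau)-N$ is bounded and has bounded derivative. Since $N\perp\gamma'(\tau)$, for $a$ small enough the flow $\dot y=b(y)$ satisfies
\begin{equation}\label{eq:flow}
\tfrac12\le\dot\tau\le2,\qquad\tfrac d{dt}\|N\|^2=-2\|N\|^2 .
\end{equation}

\emph{The estimators.} We use only large $k$. Let $\zeta_k(y)\in[0,1]$ be a smooth cutoff that equals $1$ on $\{\|N\|\le a,\ \tau\ge k+1\}$, vanishes off $\{\|N\|\le2a,\ \tau\ge k\}$, and has gradient bounded uniformly in $k$. With $y=\Phi^{-1}(x)$, define
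\[
u_k(x)=\zeta_k(y)\big(D\Phi(y)\,b(y)-s_\nu(x)\big).
\]
On the support of $u_k$ we have $\|y\|\asymp\sqrt\tau$, $\|x\|\asymp\tau$ and $\|x-\Gamma_\tau\|\lesssim\sqrt\tau$. Lemma~\ref{lem:V} and smoothness give $\|s_\nu(x)\|\lesssim\sqrt\tau$ there. Also $\|D\Phi\|\lesssim\sqrt\tau$, $\|(D\Phi)^{-1}\|\lesssim1/\sqrt\tau$ and $\|D^2\Phi\|\lesssim1$. By the chain rule, the derivative of $u_k$ is bounded uniformly in $k$. Furthermore,
\[
\|u_k(x)\|^2\le C\|x\|\,\mathbf 1_{\{\|x\|\ge k/C\}} .
\]
Since $\nu$ has Gaussian tails, (a) follows by dominated convergence.

\emph{One block of time.} Realize the noise of ILA through the increments of $W$. Divide time into blocks of length $h\lceil1/h\rceil\in[1,2]$ for ILA with $h\le1$. For ILD use blocks of length $1$, and put $h=0$ below.

Suppose a block starts at $\Phi(y)$ with $\|N(y)\|\le a$ and $\tau=\tau(y)\ge\tau_0\ge k+1$. Suppose also that $W$ moves by at most $\tau^{1/4}$ during the block. The solution of $\dot x=s_k(x)$ is the image under $\Phi$ of the flow of $b$, and its speed is $O(\sqrt\tau)$. By~\eqref{eq:flow}, that flow ends the block with $\|N\|\le a/e$ and with $\tau$ increased by at least $\frac12$.

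By Gr\"onwall's inequality, in its continuous or discrete form, the process stays within $O(\tau^{1/4}+h\sqrt\tau)$ of this solution. By~\eqref{eq:Phi}, the preimages under $\Phi$ stay within $O(\tau^{-1/4}+h)$ of each other. Choose $h_0$ small, independently of $k$, and $\tau_0$ large. Then for $h\le h_0$ the process ends the block with $\|N\|\le a$ and with $\tau$ increased by at least $\frac14$.

\emph{Escape.} Start in the open set $\mathcal O=\Phi(\{\|N\|<a,\ \tau>\tau_0\})$. Suppose that for every $j\ge0$, $W$ moves by at most $(\tau_0+j/4)^{1/4}$ during block $j$. Then the previous step applies to every block by induction, and the process tends to infinity. This event fails with probability at most $\sum_jC\exp(-c\sqrt{\tau_0+j/4})$, which is below $\frac12$ for large $\tau_0$.

The probability of being in $\mathcal O$ at time $1$, or after one step of ILA, is bounded below on compact sets of starting points. So is the probability of escaping to infinity. A path that does not escape returns to some ball at arbitrarily late times. By L\'evy's zero--one law, such paths have probability zero.

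Finally, $H_\nu(\rho)\ge\rho(E)\log\frac1{\nu(E)}-\log2$ for every set $E$. Taking $E=\{\|x\|>R\}$ with $R$ arbitrarily large shows that the KL divergence tends to infinity. This proves (b).
\end{proof}

\end{document}
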